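# Ranking Robustness under Convex Uncertainty: When Extreme Scenarios Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract**

A solution of an uncertain linear 0–1 problem is $K$-ranking robust if it is among the $K$ best in every scenario. Goerigk, Hamacher and Kinscherff proved that, for interval uncertainty and consistent tie breaking, this can be tested on the extreme scenarios. Under the same tie-breaking assumption, we extend their theorem to every compact convex uncertainty set.

Let $p$ be the largest dimension of a face whose relative interior contains a scenario that is Pareto-maximal for some orthant. Then faces of dimension at most $\min\{K-1,p\}$ decide robustness, and extreme scenarios determine the worst-case number of preferred solutions up to a factor $p+1$. Both bounds are tight. Extreme scenarios are exact for all feasible sets, translations and consistent tie-breaking rules if and only if $p=0$. We also give a version for objective ranking.

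For integer intervals of positive length and lexicographic tie breaking, we compute the optimal rank $K^*$ with a number of nominal solver calls quadratic in $K^*$ and linear in the number of variables. For interval shortest paths, deciding $K^*\le K$ with $K$ in binary is $\mathrm{NP}^{\mathrm{PP}}$-complete.

**Keywords:** Robust Optimization, Solution Ranking, Combinatorial Optimization, Convex Uncertainty

## 1 Introduction

A planner who chooses an evacuation route before travel times are known may want a route that stays among the best few, whatever happens. Goerigk, Hamacher and Kinscherff [GHK16] formalized this as *ranking robustness*. For the family of problems

$$P(c)\qquad \min\{c^\top x : x\in\mathcal X\},\qquad c\in\mathcal U,\quad \mathcal X\subseteq\{0,1\}^m,$$

one seeks the smallest $K$ for which some solution has rank at most $K$ in every scenario. Ranks may count solutions (solution-ranking robustness, SRR) or distinct objective values (objective-ranking robustness, ORR).

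Their structural result for infinite uncertainty sets [GHK16, Theorem 1] concerns boxes, i.e., products of intervals. If ties are broken consistently, a solution is $K$-solution ranking robust for a box if and only if it is so for the extreme points of the box. They also show that the same statement is false for ORR.

For minmax regret, the criterion is convex in $c$, so a reduction to extreme points needs no box structure; see [BHS26] for a recent treatment. Ranks behave differently. In Table 1, let $\mathcal U$ be the segment between $c^1$ and $c^2$. Solution A is second in both extreme scenarios, but last at the midpoint.

| | A | B | C |
|---|---|---|---|
| $c^1$ | 5 | 0 | 8 |
| $c^2$ | 5 | 8 | 0 |
| $(c^1+c^2)/2$ | 5 | 4 | 4 |

Table 1: The worst rank need not occur at an extreme scenario.

Our main result, Theorem 1, determines what remains of the reduction for an arbitrary compact convex set. It uses a parameter $p(\mathcal U)$, the *critical dimension*. The theorem gives an exact reduction to low-dimensional faces and the tight factor $p(\mathcal U)+1$ for extreme points. It also characterizes the shapes for which extreme points are always exact. These include boxes, ellipsoids, and their intersections and sums, but no polytope other than a box.

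The closest quantitative result we know comes from the database literature. Asudeh et al. [ANZDJ19, Theorem 1] show that the rank of an item on a segment of linear scores is at most the sum of its ranks at the endpoints. Together with Carathéodory's theorem, this argument gives a factor $\dim\mathcal U+1$. We use the same counting, but replace $\dim\mathcal U$ by $p(\mathcal U)$, which is zero for a box of any dimension. Xiao and Li [XL22] minimize worst-case ranks over convex sets of scores, for explicitly listed items in fixed dimension.

Our algorithm for intervals combines two known ingredients. The first is the worst-case scenario of a solution, which is standard in minmax regret [ABV09] and appears in the proof in [GHK16]. The second is to rank candidates in one scenario and evaluate each in its own worst case, as Montemanni and Gambardella [MG04] do for regret. For $K=1$, the midpoint bound of [KZ06] already finds a solution that is optimal in all scenarios whenever one exists. On the hardness side, [GHK16] proves NP-hardness of ORR shortest paths with two scenarios, and [HK16] proves that the $K$th largest subset problem is PP-complete under Turing reductions.

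Section 2 fixes notation. We prove the main theorem in Section 3 and transfer it to ORR in Section 4. Section 5 gives the algorithm for boxes and a hardness result for products of other shapes. Shortest paths are treated in Section 6, and Section 7 concludes. Tightness examples are in Appendix A.

## 2 Ranking Robustness and Critical Scenarios

Throughout, $\mathcal X\subseteq\{0,1\}^m$ is nonempty and $\mathcal U\subseteq\mathbb R^m$ is nonempty, compact and convex. Costs may have either sign. We write $Ext(\mathcal U)$ for the set of extreme points. The intervals of a box may have length zero unless stated otherwise.

A *solution ranking* orders $\mathcal X$ linearly by nondecreasing cost in each scenario. We write $y\prec_c x$ if $y$ precedes $x$ in scenario $c$. As in [GHK16], all solution rankings satisfy the following.

**Assumption 1.** *For each pair of solutions, a tie between them is resolved in the same way in every scenario in which it occurs.*

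**Definition 1.** *The **solution rank** and the **objective rank** of $x$ in scenario $c$ are*

$$r_S(x,c)=1+|\{y\in\mathcal X: y\prec_c x\}|,\qquad r_O(x,c)=1+|\{c^\top y: y\in\mathcal X,\ c^\top y<c^\top x\}|.$$

*For either rank $r$ and nonempty $V\subseteq\mathcal U$, let*

$$r(x,V)=\max_{c\in V}r(x,c),\qquad \mathcal X^K(V)=\{x\in\mathcal X:r(x,V)\le K\},\qquad K^*(V)=\min_{x\in\mathcal X}r(x,V).$$

The members of $\mathcal X^K(\mathcal U)$ are the $K$-ranking robust solutions. SRR and ORR ask for $K^*=K^*(\mathcal U)$. Subscripts $S$ and $O$ distinguish the two variants.

For $\sigma\in\{-1,1\}^m$, write $c\le_\sigma c'$ if $\sigma_ec_e\le\sigma_ec'_e$ for all $e$. For $c\in\mathcal U$, let

$$D(c)=\{v: c\pm\varepsilon v\in\mathcal U\text{ for some }\varepsilon>0\}.$$

This is the linear space parallel to the smallest face of $\mathcal U$ containing $c$. In particular, $c$ is extreme if and only if $D(c)=\{0\}$. See [Roc70, Sections 17–18] for the standard facts on faces used below.

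**Definition 2.** *A scenario $c$ is **$\sigma$-maximal** if no other $c'\in\mathcal U$ satisfies $c\le_\sigma c'$. It is **critical** if it is $\sigma$-maximal for some $\sigma$. The **critical dimension** of $\mathcal U$ is*

$$p(\mathcal U)=\max\{\dim D(c): c\text{ critical}\}.$$

*We denote by $\mathcal U_j$ the set of critical scenarios with $\dim D(c)\le j$.*

Each binary vector $x$ has a sign vector $\sigma(x)=2x-\mathbf 1$.

**Lemma 1.** *Let $x,y\in\mathcal X$ and $c,c'\in\mathcal U$ with $y\prec_c x$. If $c'^\top(x-y)\ge c^\top(x-y)$, then $y\prec_{c'}x$. This inequality holds whenever $c\le_{\sigma(x)}c'$.*

*Proof.* We have $c'^\top(x-y)\ge c^\top(x-y)\ge0$. Either the first term is positive, or both scenarios give a tie and Assumption 1 applies. For the last claim, note that $x_e-y_e\in\{0,\sigma_e(x)\}$ for every $e$. □

## 3 Solution-Ranking Robustness

We can now state the main result.

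**Theorem 1.** *Let $\mathcal U$ be compact and convex, let $p=p(\mathcal U)$, and let Assumption 1 hold.*

*(a) For every $K\ge1$,*
$$\mathcal X_S^K(\mathcal U)=\mathcal X_S^K\big(\mathcal U_{\min\{K-1,p\}}\big).$$

*(b) For every $x\in\mathcal X$,*
$$r_S(x,Ext(\mathcal U))-1\ \le\ r_S(x,\mathcal U)-1\ \le\ (p+1)\big(r_S(x,Ext(\mathcal U))-1\big).$$
*The same inequalities hold for $K_S^*(Ext(\mathcal U))$ and $K_S^*(\mathcal U)$.*

*(c) The equality $\mathcal X_S^K(\mathcal U+\delta)=\mathcal X_S^K(Ext(\mathcal U+\delta))$ holds for all $\delta\in\mathbb R^m$, all $\mathcal X\subseteq\{0,1\}^m$, all $K$ and all solution rankings satisfying Assumption 1 if and only if $p=0$.*

*Proof.* (a) The inclusion "$\subseteq$" is immediate. For the converse, suppose that distinct solutions $y^1,\dots,y^K$ precede $x$ in some $c\in\mathcal U$. Put $\sigma=\sigma(x)$, $a^k=x-y^k$ and

$$C=\{z\in\mathcal U: z^\top a^k\ge c^\top a^k\text{ for }k=2,\dots,K\}.$$

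This set is compact and convex and contains $c$. Let $C_1$ be the set of maximizers of $z^\top a^1$ over $C$, and let $C_2$ be the set of maximizers of $\sigma^\top z$ over $C_1$. Choose an extreme point $z$ of $C_2$. Since $C_2$ is a face of $C_1$ and $C_1$ is a face of $C$, the point $z$ is extreme in $C$. By Lemma 1, all of $y^1,\dots,y^K$ precede $x$ in $z$.

The scenario $z$ is $\sigma$-maximal. Indeed, if $z\le_\sigma z'\in\mathcal U$, then $z'^\top a^k\ge z^\top a^k$ for all $k$, so $z'\in C_1$. Hence $\sigma^\top z'\le\sigma^\top z$, which forces $z'=z$. In particular, $\dim D(z)\le p$.

We finish with a dimension count in the manner of Dubins [Dub62]. If $\dim D(z)\ge K$, some nonzero $v\in D(z)$ is orthogonal to $a^2,\dots,a^K$. Then $z\pm\varepsilon v\in C$ for small $\varepsilon>0$, contradicting extremality. Thus $z\in\mathcal U_{\min\{K-1,p\}}$ and $r_S(x,z)>K$.

(b) Only the right inequality needs proof. Let $c$ attain $r_S(x,\mathcal U)$, and put $\sigma=\sigma(x)$. Let $z$ maximize $\sigma^\top z$ over $\{z\in\mathcal U:c\le_\sigma z\}$. Then $z$ is $\sigma$-maximal, and by Lemma 1 it also attains $r_S(x,\mathcal U)$.

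The smallest face containing $z$ is compact and has dimension at most $p$. By the theorems of Minkowski and Carathéodory, $z$ is a convex combination of points $z^0,\dots,z^p\in Ext(\mathcal U)$. For each $y\prec_z x$, some $i$ satisfies $(z^i)^\top(x-y)\ge z^\top(x-y)$, and then $y\prec_{z^i}x$. Therefore

$$r_S(x,z)-1\le\sum_{i=0}^p\big(r_S(x,z^i)-1\big).$$

This proves the bound. Minimizing over $x$ gives the claim for $K_S^*$.

(c) Translation does not change $p$, so sufficiency follows from (b). If $p>0$, there is a $\sigma$-maximal scenario $z$ that is not extreme, for some $\sigma$. Take $\delta=-z$ and $x=(\sigma+\mathbf 1)/2$. Let $y^e$ be $x$ with coordinate $e$ flipped, and let $\mathcal X=\{x,y^1,\dots,y^m\}$. Break ties by a fixed order in which $x$ is last.

Now $y^e\prec_c x$ if and only if $\sigma_ec_e\ge0$. Thus $x$ has rank $m+1$ exactly in the scenarios $c\in\mathcal U-z$ with $0\le_\sigma c$. By maximality, the only such scenario is $c=0$, which is not extreme. The equality therefore fails for $K=m$. □

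Appendix A shows that the dimension in (a) and the factor in (b) are best possible. Translations are needed in (c), because a small set of any shape can be placed where all its scenarios give the same ranking.

We next describe the class $p=0$. A *strictly convex body* is a compact convex set with nonempty interior whose boundary points are all extreme, such as a full-dimensional ellipsoid.

**Proposition 1.** *Boxes and strictly convex bodies have critical dimension zero. This property is preserved by Cartesian products, Minkowski sums, and nonempty intersections with strictly convex bodies. A polytope has critical dimension zero only if it is a box.*

*Proof.* The critical points of a box are its corners, and critical points are never interior. In a product, both $\sigma$-maximality and extremality can be checked factor by factor.

Let $p(\mathcal U)=p(\mathcal U')=0$, and let $c$ be $\sigma$-maximal in $\mathcal U+\mathcal U'$. Suppose $c$ is the midpoint of $a_1+b_1$ and $a_2+b_2$, with $a_i\in\mathcal U$ and $b_i\in\mathcal U'$. Then $(a_1+a_2)/2$ is $\sigma$-maximal in $\mathcal U$, hence extreme, so $a_1=a_2$. Likewise $b_1=b_2$. Thus $c$ is extreme.

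Let $p(\mathcal U)=0$, let $B$ be a strictly convex body, and let $c$ be $\sigma$-maximal in $\mathcal U\cap B$. If $c$ is on the boundary of $B$, it is extreme in $B$. Otherwise $c$ is $\sigma$-maximal in $\mathcal U$, since a short step towards a dominating point would stay in $\mathcal U\cap B$. Then $c$ is extreme in $\mathcal U$. In both cases it is extreme in the intersection.

Finally, let $\mathcal U$ be a polytope with $p(\mathcal U)=0$, and fix $\sigma$. For $\lambda\in\mathbb R^m_{>0}$, every maximizer of $\sum_e\lambda_e\sigma_ec_e$ is $\sigma$-maximal, hence a vertex. The optimal face is therefore a single vertex $v(\lambda)$. By uniqueness, $v(\lambda)$ is locally constant, so it is constant on $\mathbb R^m_{>0}$. Letting $\lambda$ tend to each unit vector shows that this vertex maximizes every $\sigma_ec_e$. Hence $\mathcal U$ contains all corners of its bounding box. □

Theorem 1 thus contains [GHK16, Theorem 1] as a special case. It extends that result, for instance, to the intersections of boxes and ellipsoids used in [BTN00].

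## 4 Objective-Ranking Robustness

For ORR, an extreme scenario may give equal costs to solutions whose costs differ in nearby scenarios. We show that this is the only additional obstacle.

Call $y,y'\in\mathcal X$ *equivalent* if $c^\top y=c^\top y'$ for all $c\in\mathcal U$. Let $q(x,c)$ be one plus the number of equivalence classes that are strictly cheaper than $x$ in scenario $c$. Put $q(x,V)=\max_{c\in V}q(x,c)$.

**Theorem 2.** *Let $\mathcal U$ be compact and convex. Then $r_O(x,\mathcal U)=q(x,\mathcal U)$ for every $x\in\mathcal X$, and Theorem 1(a) and (b) hold with $q$ in place of $r_S$. In particular, if $p(\mathcal U)=0$, then $r_O(x,\mathcal U)=q(x,Ext(\mathcal U))$.*

*Proof.* Clearly $r_O(x,c)\le q(x,c)$. Conversely, fix $c\in\mathcal U$. Solutions strictly cheaper than $x$ in $c$ remain so in a neighborhood of $c$ in $\mathcal U$. For inequivalent $y,y'$, the hyperplane $\{z:z^\top(y-y')=0\}$ does not contain $\mathcal U$, so its intersection with $\mathcal U$ is nowhere dense in $\mathcal U$. Some $c'$ in the neighborhood avoids all these finitely many hyperplanes. Then $r_O(x,c')=q(x,c')\ge q(x,c)$.

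The proofs of Theorem 1(a) and (b) use the ranking only through Lemma 1. That lemma also holds for the relation "strictly cheaper". Apply those proofs to one representative of each class. □

For finite scenario sets, the ratio $K_S^*/K_O^*$ can be of order $|\mathcal X|$ [GHK16, Theorem 3 and Appendix A]. For convex sets with interior, any gap comes from the boundary.

**Corollary 1.** *If $\mathcal U$ has nonempty interior, then*

$$r_O(x,\mathcal U)=1+\max_{c\in\mathcal U}|\{y\in\mathcal X:c^\top y<c^\top x\}|=r_S(x,\operatorname{int}\mathcal U).$$

*Proof.* All classes are singletons, which gives the first equality. Strict inequalities persist when $c$ is moved slightly into the interior, so the middle term is at most the right one. Conversely, let $c$ be interior. For small $\varepsilon>0$, the scenario $c+\varepsilon\sigma(x)$ lies in $\mathcal U$. In it, every $y\prec_cx$ is strictly cheaper than $x$, since $\sigma(x)^\top(x-y)>0$. □

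For boxes, we can name a worst scenario. Let $\mathcal U=\prod_{e=1}^m[\underline c_e,\overline c_e]$ have integer bounds. Put $\varepsilon_e=2^{-e}$ if $\underline c_e<\overline c_e$, and $\varepsilon_e=0$ otherwise. For $x\in\{0,1\}^m$, define scenarios $c^x,\tilde c^x\in\mathcal U$ by

$$c^x_e=\begin{cases}\overline c_e,&x_e=1,\\ \underline c_e,&x_e=0,\end{cases}\qquad\quad \tilde c^x_e=c^x_e-\sigma_e(x)\,\varepsilon_e .$$

**Proposition 2.** *For a box with integer bounds and every $x\in\mathcal X$,*

$$r_S(x,\mathcal U)=r_S(x,c^x),\qquad r_O(x,\mathcal U)=q(x,c^x)=r_O(x,\tilde c^x).$$

*Moreover, for every binary vector $x$, inequivalent solutions have different costs in $\tilde c^x$.*

*Proof.* We have $c\le_{\sigma(x)}c^x$ for all $c\in\mathcal U$. This gives the claim for $r_S$, by the argument of [GHK16], and also $q(x,\mathcal U)=q(x,c^x)$.

For solutions $y,y'$, the number $(\tilde c^x-c^x)^\top(y-y')$ is a signed sum of distinct powers $2^{-e}$. Its absolute value is less than one. As $c^x$ is integral, strict cost inequalities in $c^x$ persist in $\tilde c^x$.

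Let $y,y'$ be inequivalent. If they differ in a coordinate with $\varepsilon_e>0$, the signed sum is nonzero, so their cost difference in $\tilde c^x$ is not an integer. Otherwise their cost difference is a nonzero constant on $\mathcal U$. In both cases their costs in $\tilde c^x$ differ. Using Theorem 2, we obtain

$$r_O(x,\tilde c^x)=q(x,\tilde c^x)\ge q(x,c^x)=q(x,\mathcal U)=r_O(x,\mathcal U)\ge r_O(x,\tilde c^x).\qquad\square$$

So the extreme point theorem does hold for ORR if one uses the corners of the slightly smaller box $\prod_e[\underline c_e+\varepsilon_e,\overline c_e-\varepsilon_e]$.

**Example 1.** *The counterexample for ORR in [GHK16, Example 3] has three disjoint paths with costs in $[5,9]$, $[6,13]$ and $[6,14]$. The first path has objective rank at most two in every corner. Its scenario $\tilde c^x=(8.5,\,6.25,\,6.125)$ gives the true worst-case rank three.*

## 5 Solving SRR and ORR

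### 5.1 Interval Uncertainty

Enumerating the corners of a box takes up to $2^m$ scenarios. We show that $K+1$ suffice.

A *nominal solver* receives rational costs and a set of variables fixed to 0 or 1. It returns an optimal solution subject to these fixings, or reports infeasibility. Lawler's procedure [Law72] lists the $K$ best solutions with $\mathcal O(Km)$ solver calls. For integer costs, lexicographic tie breaking is obtained by adding $2^{-e}$ to the cost of each element $e$.

**Theorem 3.** *Let $\mathcal U$ be a box with integer bounds. Consider SRR with lexicographic tie breaking, or ORR with $\underline c_e<\overline c_e$ for all $e$.*

*(a) Given $K$, we can compute $\mathcal X^K(\mathcal U)$ and a set $V\subseteq\mathcal U$ of at most $K+1$ scenarios such that $\mathcal X^k(V)=\mathcal X^k(\mathcal U)$ for all $k\le K$. This takes $\mathcal O(K^2m)$ solver calls.*

*(b) We can compute $K^*$ and all optimal solutions with $\mathcal O((K^*)^2m)$ solver calls.*

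*The remaining work is polynomial in the input size and in $K$ or $K^*$, respectively.*

*Proof.* We describe SRR. For ORR, replace $c^x$ by $\tilde c^x$ throughout. In these scenarios all solutions have different costs, by Proposition 2, so positions in the list are objective ranks.

List the $K$ best solutions in scenario $c^{\mathbf 0}$, or all solutions if there are fewer. Any unlisted solution has worst-case rank greater than $K$. For each listed solution $x$, list the $K$ best solutions in $c^x$. By Proposition 2, the position of $x$ in this second list is $r(x,\mathcal U)$, and if $x$ is absent then $r(x,\mathcal U)>K$. Taking $V$ to be the set of scenarios used proves (a).

For (b), run this procedure for $K=1,2,4,\dots$ until it finds a solution. The last value of $K$ is less than $2K^*$, and the bounds on the numbers of calls form a geometric sum. □

Appendix A shows that $K+1$ scenarios can be necessary. It also gives instances with $m=\mathcal O(\log K^*)$ on which every deterministic solver-based algorithm needs $(K^*)^2/4$ calls.

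Together with Theorem 1, the same procedure handles correlated costs approximately.

**Corollary 2.** *Let $\mathcal U=B+\operatorname{conv}\{v^1,\dots,v^N\}$, where $B$ is a box, all data are integral, and ties are broken lexicographically. With $\mathcal O(N(K_S^*)^2m)$ solver calls, we can find $x$ with*

$$r_S(x,\mathcal U)-1\le(p(\mathcal U)+1)(K_S^*-1).$$

*Proof.* Let $W=Ext(B)+\{v^1,\dots,v^N\}$, so that $Ext(\mathcal U)\subseteq W\subseteq\mathcal U$. With $c^x$ defined for $B$, Lemma 1 gives $r_S(x,W)=\max_i r_S(x,c^x+v^i)$. Run the procedure above from the scenario $c^{\mathbf 0}+v^1$, using $N$ lists per candidate. It finds $x$ with $r_S(x,W)=K_S^*(W)\le K_S^*(\mathcal U)$. Now apply Theorem 1(b). □

### 5.2 Other Shapes

A box is a product of intervals. Replacing the intervals by copies of another fixed convex set rules out a running time polynomial in $K^*$, unless $\mathrm P=\mathrm{NP}$. This holds even for discs, although extreme scenarios are exact for their products.

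We call $Q\subseteq\mathbb R^\ell$ *effective* if, for each $a\in\{0,\pm1\}^\ell$, the value $\max_{c\in Q}a^\top c$ can be computed to within $1/N$ in time polynomial in $N$. Polytopes and ellipsoids with rational data are effective.

**Theorem 4.** *Fix $\epsilon>0$ and a nonempty, effective, compact convex set $Q\subseteq\mathbb R^\ell$ that is not a box. Consider instances in which $\mathcal X$ is listed explicitly and $\mathcal U$ is a rational translate of $Q\times\dots\times Q$. It is NP-hard to approximate either $K_S^*$ or $K_O^*$ within a factor $|\mathcal X|^{1-\epsilon}$.*

*Proof.* The set $Q$ misses a corner of its bounding box. Let $\sigma$ be the sign vector of this corner, and put

$$h(S)=\max_{c\in Q}\sum_{e\in S}\sigma_ec_e\qquad\text{for } S\subseteq\{1,\dots,\ell\}.$$

Then $h(\{1,\dots,\ell\})<\sum_eh(\{e\})$. By telescoping, there is an $i\ge2$ such that $S=\{1,\dots,i-1\}$ and $T=\{i\}$ satisfy

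$$\gamma:=h(S)+h(T)-h(S\cup T)>0.$$

Let $j$ be a coordinate whose range $[\alpha,\beta]$ on $Q$ has positive length, and let $\Delta$ be the $\ell_1$-diameter of $Q$.

We reduce from the independent set problem. Let $G$ have $n$ vertices and independence number $a(G)$, and orient its edges arbitrarily. Choose an integer $L=\mathcal O(n)$ with $L(\beta-\alpha)>n\Delta+\gamma$. Use one copy of $Q$ for each edge and $L$ copies for each vertex.

Let $x$ equal $(\sigma+\mathbf 1)/2$ on each edge copy and zero on the vertex copies. For a vertex $v$, obtain $y^v$ from $x$ by flipping

- the coordinates $S$ in the copy of each edge leaving $v$,
- the coordinates $T$ in the copy of each edge entering $v$, and
- coordinate $j$ in each of the $L$ copies of $v$.

Set $\mathcal X=\{x\}\cup\{y^v: v\text{ a vertex}\}$. The difference $c^\top(x-y^v)$ is a sum of terms that depend on separate copies of $Q$. Translate coordinate $j$ of the first copy of $v$ by a rational number, so that the maximum $M_v$ of this difference satisfies $0<M_v<\gamma/2$. Since $Q$ is effective, such a number can be found in polynomial time.

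If $c^\top(x-y^v)\ge0$, every term is less than $\gamma/2$ below its maximum. By the definition of $\gamma$, this cannot happen for both ends of an edge in the same scenario. For an independent set of vertices, on the other hand, all terms can be maximized simultaneously. No two solutions are equivalent, because each $y^v$ has a private nonconstant coordinate. With Theorem 2, we get

$$r_S(x,\mathcal U)=r_O(x,\mathcal U)=1+a(G).$$

Next, fix $v$. Make coordinate $j$ maximal in the copies of $v$ and minimal in all other vertex copies. Then

$$c^\top(x-y^v)\le M_v-L(\beta-\alpha)<-n\Delta,\qquad c^\top(x-y^u)>-n\Delta\quad(u\ne v).$$

So $y^v$ is strictly last, and its worst-case rank is $n+1$ in both variants. Hence $K_S^*=K_O^*=1+a(G)$ and $|\mathcal X|=n+1$. The claim follows because approximating $a(G)$ within $n^{1-\epsilon'}$ is NP-hard for every $\epsilon'>0$ [Zuc07]. □

## 6 Ranking Robust Shortest Paths

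Let $\mathcal X$ be the set of simple $s$–$t$ paths in a digraph with $m$ arcs and nonnegative integer intervals. Parallel arcs are allowed. In Theorem 3, we may replace Lawler's procedure by Yen's algorithm [Yen71]. Under the assumptions of that theorem, SRR and ORR are therefore solvable in time polynomial in $K^*$ and the input size.

We now show that the dependence on $K^*$ cannot be removed, unless $\mathrm P=\mathrm{NP}$. The construction turns ranks into numbers of knapsack solutions.

**Lemma 2.** *Let $k,n\ge1$, $\alpha\in\mathbb N_0^k$, $w\in\mathbb N_0^n$ and $\tau_1,\tau_2\in\mathbb N_0$. In polynomial time, we can construct a series-parallel acyclic digraph with $2k+4n+3$ arcs and integer intervals $0\le\underline c_e<\overline c_e$ such that*

$$K_S^*=K_O^*=2^k+\min_{a\in\{0,1\}^k}\Big(|\{b:\alpha^\top a+w^\top b\ge\tau_1\}|+|\{b:\alpha^\top a+w^\top b\le\tau_2\}|\Big),$$

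*where $b$ ranges over $\{0,1\}^n$.*

*Proof.* We use half-integers; doubling all bounds makes them integral. Put $W=\sum_jw_j$ and $L=2\sum_i\alpha_i+W+\tau_1+\tau_2+2$. A *stage* is a pair of parallel arcs, labeled 0 and 1. The graph has four parts.

1. A chain of $k$ stages leads from $s$ to a node $v$. In stage $i$, arc 0 has interval $[2\alpha_i,L]$ and arc 1 has interval $[0,L+\alpha_i]$.
2. An arc $f$ with interval $[0,1]$ leads from $v$ to $t$.
3. A chain $H_1$ leads from $s$ to $t$. It consists of one arc with lower bound $kL+\tau_1-W+\frac12$, followed by $n$ stages. In stage $j$, arcs 0 and 1 have lower bounds $w_j$ and $0$.
4. A chain $H_2$ leads from $v$ to $t$. It consists of one arc with lower bound $kL-\tau_2+\frac12$, followed by $n$ stages. In stage $j$, arcs 0 and 1 have lower bounds $0$ and $w_j$.

Every arc of $H_1$ and $H_2$ has upper bound $R$, equal to one plus the sum of all lower bounds in the graph.

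Let $x_a$ be the path that follows the labels $a$ through the first chain and then uses $f$. In scenario $c^{x_a}$, its length is $kL+\alpha^\top a+1$. Switching to the other arc in stage $i$ saves $L-\alpha_ia_i>0$. We compare $x_a$ with every other path in this scenario.

- All $2^k-1$ other paths through $f$ are strictly shorter.
- The path with labels $b$ in $H_1$ has length $kL+\tau_1+\frac12-w^\top b$. It is strictly shorter if $\alpha^\top a+w^\top b\ge\tau_1$, and strictly longer otherwise.
- Consider a path that switches the stages in $I\subseteq\{1,\dots,k\}$ and then follows the labels $b$ in $H_2$. It saves
$$\sum_{i\in I}(L-\alpha_ia_i)-kL+\tau_2+\tfrac12-w^\top b .$$
If $|I|<k$, this is at most $-L+\tau_2+\frac12<0$. If $|I|=k$, it is positive when $\alpha^\top a+w^\top b\le\tau_2$, and negative otherwise.

No path ties with $x_a$. By Proposition 2, both worst-case ranks of $x_a$ equal $2^k$ plus the two counts in the statement. In particular, they are at most $2^k+2^{n+1}$.

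Now let $y$ use $H_1$ or $H_2$. In scenario $c^y$, every path that omits an arc of $y$ in that chain is strictly shorter, by the choice of $R$. There are $2^k+2^{k+n}+2^n$ paths in total, and at most $2^k$ of them contain all these arcs. So both worst-case ranks of $y$ are at least $1+2^{k+n}+2^n$, which exceeds $2^k+2^{n+1}$. The minimum is therefore attained by some $x_a$. □

**Theorem 5.** *Consider SRR with lexicographic tie breaking, or ORR, for shortest paths with integer intervals $0\le\underline c_e<\overline c_e$. The following hold even on series-parallel acyclic digraphs.*

*(a) Deciding whether $K^*\le K$, with $K$ given in binary, is $\mathrm{NP}^{\mathrm{PP}}$-complete.*

*(b) It is NP-hard to approximate $K^*$ within a factor $2^{m/5}$.*

*Proof.* (a) For membership, guess a path $x$. By Proposition 2, its worst-case rank is one plus the number of paths that precede it (SRR) or are strictly shorter (ORR) in $c^x$. This count is a #P function, so a PP oracle can compare it with $K-1$.

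For hardness we use E-MAJSAT, which is $\mathrm{NP}^{\mathrm{PP}}$-complete [LGM98]. Given a Boolean formula $\varphi(a,z)$ with $a\in\{0,1\}^k$ and $z\in\{0,1\}^\ell$, it asks whether there is an $a$ for which more than half of all $z$ satisfy $\varphi$. We may assume $k,\ell\ge1$.

We encode the formula as a subset sum equation in the usual way. Write $\neg\varphi$ as a circuit of NAND gates. For a gate with inputs $u,u'$ and output $g$, introduce a new binary variable $g'$ and the equation

$$u+u'+2g+g'=3.$$

For each value of $(u,u')$, it has exactly one binary solution $(g,g')$, and in that solution $g=\mathrm{NAND}(u,u')$. Add an equation that sets the output of the circuit to one.

Both sides of every equation lie in $\{0,\dots,5\}$. Multiplying the $i$th equation by $6^i$ and summing therefore gives a single equivalent equation $\alpha^\top a+w^\top b=\tau$ with nonnegative coefficients. Here $b\in\{0,1\}^n$ collects $z$ and all gate variables. For fixed $a$, the number $N(a)$ of solutions $b$ equals the number of $z$ that falsify $\varphi(a,z)$.

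Lemma 2 with $\tau_1=\tau_2=\tau$ gives

$$K^*=2^k+2^n+\min_aN(a).$$

Thus $\varphi$ is a yes-instance if and only if $K^*\le2^k+2^n+2^{\ell-1}-1$.

(b) Take a Subset Sum instance with weights $\alpha\in\mathbb N^k$ and target $\tau\ge1$. Apply Lemma 2 with $n=7k+4$, $w=0$, $\tau_1=\tau+1$ and $\tau_2=\tau-1$. Then $K^*=2^k$ if the instance is solvable, and $K^*=2^k+2^n$ otherwise. Since $m=30k+19$, the ratio exceeds $2^{6k+4}>2^{m/5}$. □

## 7 Conclusion

For compact convex uncertainty, the critical dimension gives tight general bounds on what extreme scenarios reveal about worst-case ranks. The interval theorem of [GHK16] is part of the case $p=0$, which we characterized. The bounds extend to objective ranking once equivalence classes are counted in place of objective values.

Our algorithm for ORR requires all intervals to have positive length. With some costs fixed, Proposition 2 still applies, but one then has to enumerate distinct objective values. The complexity of that step depends on the underlying problem.

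## A Tightness of the Bounds in Theorems 1 and 3

**The factor $p+1$.** Fix $p\ge0$ and $k\ge1$, and put $\theta=1/(2p+2)$. Use elements $i$ and $(i,j)$ for $0\le i\le p$ and $1\le j\le k$. Let $\mathcal U$ consist of the vectors with

$$c_i=-\lambda_i,\qquad \lambda\ge0,\qquad\sum_i\lambda_i=1,\qquad c_{ij}\in[\theta,2].$$

In a critical scenario, each $c_{ij}$ is at an endpoint, so $p(\mathcal U)\le p$. The scenario $\bar c$ with uniform $\lambda$ and all $c_{ij}=\theta$ is critical for $\sigma=-\mathbf 1$ and has $\dim D(\bar c)=p$. Hence $p(\mathcal U)=p$.

Let $\mathcal X$ contain $x=\mathbf 0$ and the incidence vectors $y^{ij}$ of the sets $\{i,(i,j)\}$. The cost of $y^{ij}$ is $c_{ij}-\lambda_i$. All $(p+1)k$ of these solutions precede $x$ in $\bar c$. In an extreme scenario at most $k$ of them do, and this number is attained. Each $y^{ij}$ is strictly last in an extreme scenario with $c_{ij}=2$ and all other interval costs equal to $\theta$. Therefore

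$$K_S^*(\mathcal U)-1=(p+1)k,\qquad K_S^*(Ext(\mathcal U))-1=k.$$

**The dimension $K-1$.** In the same instance, take $p\ge1$, $k=1$ and $K=p+1$. Then $x\notin\mathcal X_S^K(\mathcal U)$. If $\dim D(c)\le K-2$, some $\lambda_i$ vanishes, so at most $p$ solutions precede $x$. Thus $x\in\mathcal X_S^K(\mathcal U_{K-2})$.

**The number of scenarios.** Let $\mathcal X$ be the set of unit vectors in $\mathbb R^{K+1}$, and let $\mathcal U=[0,1]^{K+1}$. In both variants, every solution has rank $K+1$ in some scenario, but each scenario gives this rank to at most one solution. Hence $\mathcal X^K(\mathcal U)=\emptyset$, while $\mathcal X^K(V)\neq\emptyset$ whenever $1\le|V|\le K$.

**The number of solver calls.** Let $k\ge1$ and $A=2k+2$. On $m=2k+1$ coordinates, define

$$\mathcal U=[-A,A]^k\times[kA-k-1,\,kA]\times[-1,1]^k,$$

$$\mathcal X=\{(a,0,\mathbf 0):a\in\{0,1\}^k\}\cup\{(a,1,b):a,b\in\{0,1\}^k\}.$$

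Each solution $y=(a,1,b)$ is strictly last in $c^y$, so it has worst-case rank $2^k+4^k$.

Now let $x=(a,0,\mathbf 0)$, and consider scenario $c^x$. The other $2^k-1$ solutions of this form are strictly cheaper. A solution $(a',1,b)$ saves

$$A\|a-a'\|_1-kA+k+1+\|b\|_1 .$$

This is positive if $a'=\mathbf 1-a$, and negative otherwise. By Proposition 2, $K^*=2^{k+1}$ in both variants. Deleting any one solution $(a',1,b)$ lowers $K^*$, because it lowers the rank of $(\mathbf 1-a',0,\mathbf 0)$.

Consider a deterministic algorithm that accesses $\mathcal X$ only through a nominal solver and makes fewer than $4^k$ calls. Some solution $(a',1,b)$ is never returned. All solver answers remain valid after this solution is deleted, so the algorithm outputs the same value for two instances with different optima. A correct algorithm therefore needs at least $4^k=(K^*)^2/4$ calls.
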